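\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Fb}{\bar{F}}
\newcommand{\hh}{\tilde{h}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{question}{Question}

\begin{document}

\title[Characterizing bi-$s^*$-concave distributions]
{A short proof of the characterization of bi-$s^*$-concave distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the theorem of \cite{LW} characterizing
bi-$s^*$-concave distribution functions. One argument covers every
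$s^*\le 1$, including the bi-log-concave case of \cite{DKW}. It rests on the
fact that the density cancels from the ratio of the $s^*$-hazard function
$\hh$ to the reverse $s^*$-hazard function $h$:
$$
\log \hh + \log \frac{1}{h} = (1-s^*)\log \frac{F}{1-F}.
$$
The two terms on the left are non-decreasing and their sum is locally
Lipschitz, so each of them is locally Lipschitz. This makes the
difference-quotient estimates of the original proofs unnecessary.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction: the bi-$s^*$-concave class}
\label{sec:intro}

\cite{DKW} showed that concavity of both $\log F$ and $\log(1-F)$ forces a
non-degenerate distribution function $F$ to have a locally Lipschitz density
inside its support, and they described such $F$ in three equivalent ways.
\cite{LW} extended these descriptions from the logarithm to powers, and so to
a class containing all distributions with an $s$-concave density, $s>-1$.
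The purpose of this note is to simplify the proof.

We begin with notation. For a distribution function $F$ put $\Fb\equiv 1-F$ and
$$
J\equiv\{x\in\RR:\ 0<F(x)<1\},\qquad a\equiv\inf J,\qquad b\equiv\sup J .
$$
We always assume that $F$ is {\sl non-degenerate}, meaning $J\neq\emptyset$.
Then $a<b$ by right-continuity, $F>0$ on $(a,\infty)$, and $\Fb>0$ on
$(-\infty,b)$. For continuous $F$ we have $J=(a,b)$ and $F(J)=(0,1)$.

Fix $s\in(-1,\infty]$. Let $s^*\equiv s/(1+s)$, with $s^*=1$ for $s=\infty$,
and let $\alpha\equiv 1-s^*\ge 0$. For $u>0$ and $z\in\RR$ set
$$
\phi(u)\equiv\frac{u^{s^*}-1}{s^*},\qquad E(z)\equiv(1+s^*z)_+^{1/s^*}.
$$
Here $0^{1/s^*}=\infty$ if $s^*<0$, while $\phi=\log$ and $E=\exp$ if $s^*=0$.
Thus $\phi$ is the transformation of \cite{BoxCox}. In all cases
$\phi'(u)=u^{-\alpha}>0$, so $\phi$ has a smooth inverse.

\begin{definition}
\label{def:bi}
$F$ is {\sl bi-$s^*$-concave} if $\phi(F)$ is concave on $(a,\infty)$ and
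$\phi(\Fb)$ is concave on $(-\infty,b)$.
\end{definition}

Given $f:J\to[0,\infty)$, the {\sl reverse $s^*$-hazard function} and the
{\sl $s^*$-hazard function} are
$$
h\equiv f/F^{\alpha}\qquad\mbox{and}\qquad \hh\equiv f/\Fb^{\alpha}.
$$

\begin{theorem}[\citealp{LW}]
\label{thm:main}
Let $s\in(-1,\infty]$ and let $F$ be non-degenerate. Statements (i)--(iv)
below are equivalent, where each of (ii)--(iv) includes the assertion that $F$
is continuous on $\RR$ and has a derivative $f$ at every point of $J$.
\begin{itemize}
\item[(i)] $F$ is bi-$s^*$-concave.
\item[(ii)] For all $x\in J$ and $t\in\RR$,
\begin{equation}
\label{eq:bounds}
1-\Fb(x)\,E\left(-\frac{f(x)}{\Fb(x)}\,t\right)\ \le\ F(x+t)\ \le\
F(x)\,E\left(\frac{f(x)}{F(x)}\,t\right).
\end{equation}
\item[(iii)] On $J$, $h$ is non-increasing and $\hh$ is non-decreasing.
\item[(iv)] On $J$, $f$ is bounded, strictly positive and locally Lipschitz,
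and it has an $L^1$-derivative $f'$ with
\begin{equation}
\label{eq:fprime}
-\alpha\,\frac{f^2}{\Fb}\ \le\ f'\ \le\ \alpha\,\frac{f^2}{F}.
\end{equation}
\end{itemize}
\end{theorem}

An $L^1$-derivative of $f$ is a locally integrable function of which $f$ is an
indefinite integral. Much of the interest of the theorem comes from
\eqref{eq:fprime}, which gives
$$
\gamma(F)\equiv\sup_J F\Fb\,\frac{|f'|}{f^2}\ \le\
\sup_J\, \min\{F,\Fb\}\,\frac{|f'|}{f^2}\ \le\ \alpha=\frac1{1+s}.
$$
Finiteness of $\gamma(F)$ is the condition used by \cite{CR} in their strong
approximation of the quantile process.

\begin{remark}
\label{rem:conventions}
For $s>0$, Definition~\ref{def:bi} is that of \cite{LW}. For $s\le0$, their
proof uses concavity on all of $\RR$ with $\phi(0)=-\infty$, as do the
definitions of \cite{DKW} and \cite{LMW}. That condition implies ours by
restriction. Conversely, ours makes $F$ continuous (the first step in
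Section~\ref{subsec:cycle}), so $\phi(F)$ and $\phi(\Fb)$ equal $-\infty$ off
their half-lines and are concave on $\RR$. Concavity on $J$ alone is discussed
in Example~\ref{ex:bernoulli} and Corollary~\ref{cor:weak}.

For $s>0$, \cite{LW} state the upper bound in \eqref{eq:bounds} for $x+t>a$
and the lower bound for $x+t<b$. This changes nothing, since for the other
values of $t$ the bounds follow from $E\ge0$.
\end{remark}

\section{Questions and earlier proofs: the source of the smoothness}
\label{sec:questions}

The main difficulty in Theorem~\ref{thm:main} is to reach (iv), since a single
concave function need not even be differentiable. For $s=0$, \cite{DKW} first
compare one-sided derivatives to show that $f$ exists. They then bound the
upper and lower limits of the difference quotients of $f$ on an interval
$(c,d)$. A bisection lemma (their Lemma~7) turns these bounds into a Lipschitz
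constant, and shrinking $(c,d)$ to a point gives \eqref{eq:fprime}. The return
from (iv) to (iii) takes a second set of difference quotients and the same
lemma. \cite{LW} quote this result for $s=0$ and carry out the scheme twice
more, for $s<0$ and for $0<s<\infty$, with different Lipschitz constants.

This suggests three questions:
\begin{description}
\item[Question 1] Can the existence and the Lipschitz continuity of $f$ be
obtained in a single step?
\item[Question 2] Can the difference-quotient estimates and the bisection lemma
be avoided, in both directions?
\item[Question 3] Does one argument serve for all $s\in(-1,\infty]$?
\end{description}

Sections~\ref{sec:regularity} and~\ref{sec:proof} answer all three in the
affirmative. Beyond elementary calculus we use only two textbook facts, both
of which the proofs just described also need.
\smallskip

\noindent
{\bf Fact 1.} A real-valued concave function on an open interval is locally
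Lipschitz and has a finite, non-increasing right derivative
\citep[Theorems 10.4 and 24.1]{Rockafellar}.
\smallskip

\noindent
{\bf Fact 2.} A locally Lipschitz function on an interval is differentiable
almost everywhere and is an indefinite integral of its derivative
\citep[Theorem 7.20]{Rudin}.
\smallskip

The characterization appears again as Theorem~3 of \cite{LMW}. We compare
only with their statement, not their proof; in its arXiv version, part (iv)
makes no Lipschitz assertion. Two examples explain the formulation chosen here.

\begin{example}
\label{ex:cantor}
Let $C$ be the Cantor function and let $f=\frac23(1+C)$ on $J=(0,1)$. This
density is continuous, bounded and positive on $J$, and $f'=0$ almost
everywhere, so \eqref{eq:fprime} holds almost everywhere. But $f$ is not
constant, so by Fact~2 it is not locally Lipschitz. By Theorem~\ref{thm:main},
$F$ is not bi-$s^*$-concave for any $s^*$. Hence the Lipschitz condition in
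(iv) cannot be replaced by differentiability almost everywhere.
\end{example}

\begin{example}
\label{ex:bernoulli}
For the Bernoulli$(1/2)$ distribution, $\phi(F)$ and $\phi(\Fb)$ are constant
on $J=[0,1)$, yet $F$ is not continuous. So if concavity is required only on
$J$, as in the wording of Definition~1 of \cite{LW} for $s\le 0$, continuity
of $F$ must be added as a hypothesis.
\end{example}

\section{Monotonicity of $h$ and $\hh$ implies regularity of $f$}
\label{sec:regularity}

The following proposition does not assume that $F$ is differentiable
everywhere, so we will be able to apply it to the right derivative of $F$.

\begin{proposition}
\label{prop:reg}
Let $F$ be a continuous distribution function which is locally Lipschitz on
$J$, and let $f:J\to[0,\infty)$ equal $F'$ almost everywhere. Suppose that $h$
is non-increasing and $\hh$ is non-decreasing. Then $f$ is bounded, strictly
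positive and locally Lipschitz, and $F'=f$ throughout $J$.
\end{proposition}

\begin{proof}
Let $x,y\in J$. Since $\alpha\ge0$, we have $f(y)\le h(y)\le h(x)$ if
$y\ge x$, and $f(y)\le\hh(y)\le\hh(x)$ if $y\le x$. Also $f\not\equiv0$ by
Fact~2, because $F$ is not constant on $J$. Therefore
\begin{equation}
\label{eq:sup}
0<\sup_J f\le \frac{f(x)}{\min\{F(x),\Fb(x)\}^{\alpha}}
\qquad\mbox{for every } x\in J,
\end{equation}
so $f$ is bounded and strictly positive. We may now take logarithms:
\begin{equation}
\label{eq:key}
\log\hh+\log\frac1h=\alpha\log\frac{F}{\Fb}.
\end{equation}
Both terms on the left are non-decreasing, so over any interval the increment
of each lies between $0$ and the increment of the right side. The right side
is locally Lipschitz. Hence so is $\log h$, and so is $f=F^{\alpha}e^{\log h}$.
By Fact~2, $F$ is an indefinite integral of the continuous function $f$, and
thus $F'=f$ on $J$.
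\end{proof}

\begin{remark}
\label{rem:credit}
Inequality \eqref{eq:sup} condenses the arguments of \cite{DKW} for boundedness
and positivity. They also remark, for $s=0$, that \eqref{eq:fprime} can be
written as $(\log\Fb)'\le(\log f)'\le(\log F)'$, although their proof does not
use this form. Our use of \eqref{eq:key} is an integrated counterpart of that
remark, available before anything is known about the smoothness of $f$. The
conclusion is in the spirit of the known principle that a function which is
both semiconvex and semiconcave is continuously differentiable, with a
corresponding modulus of continuity for the derivative; see e.g.\ \cite{KZ}.
We do not use that principle.
\end{remark}

\section{The proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\subsection{The inequalities in (ii) and (iv), in terms of $h$ and $\hh$}
\label{subsec:rewrite}

In this subsection $F$ is continuous on $\RR$ and has derivative $f$ on $J$.

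For $w>0$ and $z\in\RR$, the inequalities $w\le E(z)$ and $\phi(w)\le z$ are
equivalent. Indeed $E(z)=\phi^{-1}(z)$ when $1+s^*z>0$; otherwise both
inequalities are false (if $s^*>0$) or both are true (if $s^*<0$). Moreover
$\phi(v)-\phi(u)=u^{s^*}\phi(v/u)$ for $u,v>0$. So for $x\in J$ and
$y=x+t>a$, the upper bound in \eqref{eq:bounds} is the tangent inequality
\begin{equation}
\label{eq:tangent}
\phi(F(y))\le\phi(F(x))+h(x)(y-x).
\end{equation}
For $y\le a$ the upper bound holds automatically, since $F(y)=0$.

Next, at any point where $f$ is differentiable,
\begin{equation}
\label{eq:hprime}
h'=F^{-\alpha}\left(f'-\alpha\frac{f^2}{F}\right),\qquad
\hh'=\Fb^{-\alpha}\left(f'+\alpha\frac{f^2}{\Fb}\right),
\end{equation}
so there \eqref{eq:fprime} says exactly that $h'\le0\le\hh'$. (These
product-rule formulas also appear in Sections 5.2 and 5.3 of \citealp{LW},
after their proof.)

Finally, replacing $F$ by the distribution function $x\mapsto\Fb(-x)$
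exchanges the two conditions in each of (i), (ii) and (iii). In passing from
(iii) to (ii) to (i) it therefore suffices to treat $h$, the upper bound, and
$\phi(F)$.

\subsection{The four implications}
\label{subsec:cycle}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\
\smallskip

Proof of (i) implies (iv):
By Fact~1 and the smoothness of $\phi^{-1}$, $F$ is locally Lipschitz and has
a finite right derivative $f\ge0$ on $(a,\infty)\cup(-\infty,b)=\RR$. On $J$
the right derivatives of $\phi(F)$ and $\phi(\Fb)$ are $h$ and $-\hh$, and both
are non-increasing by Fact~1. Proposition~\ref{prop:reg} now gives all of (iv)
except \eqref{eq:fprime}. By \eqref{eq:hprime} and monotonicity,
\eqref{eq:fprime} holds wherever $f$ is differentiable. Put $f'=0$ at the
remaining points of $J$. Then \eqref{eq:fprime} holds throughout $J$, and $f'$
is an $L^1$-derivative of $f$ by Fact~2.
\smallskip

Proof of (iv) implies (iii):
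The functions $h$ and $\hh$ are locally Lipschitz, and $h'\le0\le\hh'$ almost
everywhere by \eqref{eq:hprime}. Integrating, as Fact~2 allows, gives (iii).
\smallskip

Proof of (iii) implies (ii):
Fix $x\in J$. The function $\phi(F)$ is continuous on $(a,\infty)$ and has the
non-increasing derivative $h$ on $(a,b)$, so the mean value theorem gives
\eqref{eq:tangent} for all real $y\in(a,b]$. As $y$ increases beyond $b$, the
left side of \eqref{eq:tangent} is constant and the right side does not
decrease. Hence \eqref{eq:tangent} holds for all $y>a$.
\smallskip

Proof of (ii) implies (i):
At each $x\in(a,\infty)$ the function $\phi(F)$ is touched by an affine
function which dominates it on $(a,\infty)$. For $x<b$ take the right side of
\eqref{eq:tangent}, and for $x\ge b$ take the constant $\phi(1)$. Thus
$\phi(F)$ is a pointwise minimum of affine functions on $(a,\infty)$, and so
it is concave there.
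\end{proof}

\section{A consequence for checking bi-$s^*$-concavity}
\label{sec:weak}

The same proof shows that several of the conditions can be weakened. Below,
(i$'$) and (ii$'$) are the forms given by \cite{LMW} in their Definition~2 and
Theorem~3(ii), so we recover those equivalences as well.

\begin{corollary}
\label{cor:weak}
For a continuous distribution function $F$, each of the following is
equivalent to bi-$s^*$-concavity.
\begin{itemize}
\item[(i$'$)] $\phi(F)$ and $\phi(\Fb)$ are concave on $J$.
\item[(ii$'$)] $F$ has a derivative $f$ on $J$, and \eqref{eq:bounds} holds
whenever $x,x+t\in J$.
\item[(iv$'$)] $F$ has a locally absolutely continuous derivative $f$ on $J$,
and \eqref{eq:fprime} holds almost everywhere.
\end{itemize}
\end{corollary}

\begin{proof}
All three are necessary by Theorem~\ref{thm:main}. The proof that (i) implies
(iv) used concavity outside $J$ only to obtain continuity of $F$, so (i$'$)
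implies (iv). Under (ii$'$), \eqref{eq:tangent} and its reflection exhibit
$\phi(F)$ and $\phi(\Fb)$ as minima of affine functions on $J$, which gives
(i$'$). Under (iv$'$), $h$ and $\hh$ are locally absolutely continuous, and
integrating \eqref{eq:hprime} gives (iii).
\end{proof}

\section{A further problem}
\label{sec:further}

\begin{question}
{\rm Regularity in higher dimensions?}
\cite{Saumard} considers probability measures on $\RR^d$ whose one-dimensional
projections are all bi-log-concave, and asks which of them have a density and
exponential tails. Proposition~\ref{prop:reg} applies to each non-degenerate
projection, but it relies on the order of the real line. Is there a substitute
for \eqref{eq:key} which gives information about the joint distribution?
\end{question}

\end{document}
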